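# Perishable Inventory Systems: Tight Worst-Case Guarantees for Base-Stock Policies

Claude

*Autonomous unpublished manuscript*

We determine how much a firm can lose by ignoring the ages of its inventory when it orders a perishable product. For the classical periodic-review system with lifetime $m$ and i.i.d. demand, we prove that the best base-stock policy costs at most
$$\rho_m=\frac{1}{1-(1-1/m)^m}<\frac{e}{e-1}<1.582$$
times as much as the optimal policy, for every demand distribution and all cost parameters. To our knowledge, this is the first guarantee for base-stock policies that is uniform in the lifetime. It also improves on the factor 2 known for balancing policies, which use the full age distribution. The same bound holds for time-dependent base-stock levels under independent demands with nondecreasing newsvendor levels, and in that class $\rho_m$ is the exact worst-case ratio for every $m$. For arbitrary independent demands we obtain a factor below 2.55. As a consequence, an existing algorithm that learns a base-stock level from censored demand inherits a guarantee against the true optimum. Our analysis reverses time and turns the dual of the inventory problem into an online interval-packing problem.

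*Key words:* inventory, perishable products, base-stock policy, worst-case analysis, learning algorithms

## 1. Introduction

Blood banks, grocers and pharmacies hold stock that expires. Their optimal orders depend on the number of units of every age, so the associated dynamic program becomes intractable as the lifetime grows (Nahmias 1975, Fries 1975). The usual alternative is a base-stock policy, which restores the total inventory to a target and disregards ages. Numerical studies have supported this rule for fifty years (e.g., Nahmias 1976, Nandakumar and Morton 1993, Cooper 2001).

Zhang, Chao and Shi (2018) relied on this evidence when they chose the best base-stock policy as their benchmark for learning from censored demand. They proved that cost is convex in the base-stock level and designed an algorithm with $O(\sqrt T)$ regret against that benchmark. However, a firm that does not know its demand distribution cannot check whether its problem resembles the tested instances. It needs to know that the benchmark is good on every instance.

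### 1.1. Model, Benchmark, and Objective

We study the model of Zhang et al. (2018). It has a fixed lifetime $m$, zero lead time, lost sales, and linear holding, shortage and outdating costs. We also allow independent demands that are not identically distributed. Our benchmark is the optimal policy, which knows the demand distributions and observes the entire history. Our objective is to find the largest possible ratio between the cost of the best base-stock policy and the optimal cost.

### 1.2. Main Results and Contributions

**Uniform guarantee.** Theorem 1 shows that under i.i.d. demand the ratio is at most $\rho_m$. For example, $\rho_2=4/3$, $\rho_3=27/19$ and $\rho_5<1.49$. The bound holds even after the newsvendor cost is subtracted from both policies, so it applies to the cost caused by perishability alone. Corollary 1 transfers the guarantee to the learning algorithm of Zhang et al. (2018).

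**Exact worst case.** Theorem 2 extends the bound to independent demands whose newsvendor levels do not decrease over time. It also shows that $\rho_m$ cannot be lowered in this class, for any $m$. The extremal instances are nonstationary, and we do not claim that $\rho_m$ is tight for i.i.d. demand. Theorem 3 gives a factor below 2.55 without the monotonicity condition.

**Method.** The main task is to bound the cost of every adaptive policy from below. We do so in three steps.

(a) We write total outdating as the value of an interval-covering linear program (LP).

(b) The inventory level in period $t$ is independent of the demands from period $t$ onward. We therefore construct dual multipliers that depend only on those demands. Such multipliers are the decisions of an online algorithm that runs backward in time.

(c) We design this algorithm on a bridging problem with logarithmically inflated capacities, and show that it loses at most the factor $\rho_m$.

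### 1.3. Relevant Literature

**Base-stock policies.** Chazan and Gal (1977) and Cooper (2001) bounded the outdating of base-stock policies. Bu et al. (2023) proved asymptotic optimality as the lifetime, the demand population, the shortage penalty or the outdating cost grows. Such limits do not bound the ratio when all parameters vary together. For a non-perishable lost-sales system with lead times and Poisson demand, Hu (2026) obtained a tight base-stock ratio of $\sqrt2$ by different methods.

**Approximation algorithms.** Chao et al. (2015) gave a balancing policy with guarantee 2 for independent, stochastically nondecreasing demands. They gave another with guarantee $2+(m-2)h/(mh+\theta)$ in general, where $h$ and $\theta$ are the unit holding and outdating costs. Zhang, Ayer and White (2016) obtained the factor 2 whenever first-in-first-out (FIFO) issuing is optimal. These policies use the age distribution, and unlike our results they also cover correlated demands. For independent demands and undiscounted costs, we improve both constants of Chao et al. (2015) with policies that ignore ages.

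**Online allocation.** Our exponential weighting of dual prices comes from online matching (Mehta et al. 2007). Feng and Niazadeh (2022) found the ratio $1-(1-1/k)^k$ for matching in $k$ stages. Our problem has arbitrarily many stages, each using up to $m$ consecutive resources, and needs a different argument. We borrow the logarithmic change of scale from the measured continuous greedy method of Feldman et al. (2011). Our exchange inequalities are of the kind studied for network flows by Gale and Politof (1981). One of them is used in a fixed order of the variables, in the spirit of Udwani (2021).

### 1.4. General Notation

We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$, componentwise for vectors. For a vector $c$ and a set $I$, let $c(I)=\sum_{s\in I}c_s$. Throughout, $m\ge2$. For $0<\beta\le1$ we define
$$\Gamma(\beta)=1-(1-\beta/m)^m,\qquad\text{so that}\qquad \rho_m=1/\Gamma(1).$$

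## 2. Perishable Inventory Systems

Demands $D_1,D_2,\ldots$ are independent and nonnegative, with finite means. The unit holding, lost-sales and outdating costs are $h\ge0$, $p>0$ and $\theta>0$. The system starts empty, and the horizon is $T\ge m$.

**System dynamics.** The following events occur in period $t$.

(a) The firm orders fresh units, which arrive at once and raise the total inventory to $y_t$.

(b) Demand $D_t$ is met as far as possible, and any excess is lost.

(c) The remaining units ordered in period $t-m+1$ expire. Denote their quantity by $o_t$.

The cost of the period is
$$C_t=h(y_t-D_t)^++p(D_t-y_t)^++\theta o_t .$$
A policy may use the whole past, may randomize, and may issue units in any order. Let $\mathrm{OPT}_T$ be the infimum of $\mathbb E\sum_{t\le T}C_t$ over all policies. Define the newsvendor costs
$$L_t(y)=\mathbb E\big[h(y-D_t)^++p(D_t-y)^+\big],\qquad \ell_t=\inf_{y\in\mathbb R}L_t(y),\qquad \Lambda_T=\sum_{t\le T}\ell_t .$$
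Since $y_t$ is independent of $(D_s)_{s\ge t}$, we have $\mathbb EC_t=\mathbb EL_t(y_t)+\theta\,\mathbb Eo_t$.

**The class of base-stock policies.** A base-stock policy fixes deterministic levels $S_t\ge0$. It orders up to $S_t$ when the inventory is below $S_t$, orders nothing otherwise, and issues by FIFO. Let $\mathrm{BS}_T$ be the infimum of the expected total cost over these policies.

Under i.i.d. demand we drop the subscripts of $L_t$ and $\ell_t$. We write $C(S)$ for the long-run average cost of the constant level $S$, and $\mathrm{OPT}$ for the infimum of $\liminf_T T^{-1}\mathbb E\sum_{t\le T}C_t$ over all policies.

## 3. A Covering Representation of Outdating

Let $n=T-m+1$. For $t\le n$, define the window $I_t=\{t,\ldots,t+m-1\}$ and its demand $W_t=D(I_t)$. For $w\in\mathbb R^n$, let
$$\Phi(w)=\min\Big\{\sum_s c_s:\ c\ge0,\ \ c(I_t)\ge w_t\ \text{ for } t=1,\ldots,n\Big\}. \tag{1}$$
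We call a feasible $c$ a *cover* of $w$. The function $\Phi$ is convex, nondecreasing and positively homogeneous, and it depends only on $w^+$.

**Proposition 1.** *The following hold on every sample path.*

*(a) Under any policy, $\sum_{s\le T}o_s\ge\Phi(y-W)$.*

*(b) Suppose that units are issued by FIFO, and that $y_t\le S_t$ in every period $t\le n$ with a positive order. Then $\sum_{s\le T}o_s\le\Phi(S-W)$.*

This is a compact form of the LP with which Zhang et al. (2018) proved convexity. Related pathwise arguments appear in Chazan and Gal (1977) and Cooper (2001).

For i.i.d. demand and a constant level $S$, the expected outdating over $T$ periods therefore equals $\mathbb E\Phi(S-W)$. This quantity is superadditive in $T$, because a cover of two consecutive horizons restricts to a cover of each. Hence the long-run outdating rate $b(S)$ exists, and
$$C(S)=L(S)+\theta b(S),\qquad \mathbb E\sum_{t\le T}C_t\le T\,C(S). \tag{2}$$
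The function $C$ is convex and Lipschitz, and $b(S)\ge\mathbb E(S-W_1)^+/m$. Thus $C$ has a minimizer $S^*$.

## 4. Worst-Case Guarantees for Base-Stock Policies

### 4.1. Stationary Demand

**Theorem 1.** *For i.i.d. demand with any distribution,*
$$C(S^*)-\ell\le\rho_m(\mathrm{OPT}-\ell).$$
*In particular, $C(S^*)\le\rho_m\,\mathrm{OPT}$.*

Now suppose that demand is i.i.d. and continuous, and that the firm knows a number $\bar S\ge S^*$ with $\mathbb P(D_1\ge\bar S)>0$. The cycle-update policy (CUP) of Zhang et al. (2018) learns from sales data alone. Their Theorem 2 states that its expected $T$-period cost exceeds that of the level $S^*$ by at most $K_1\sqrt T$, where $K_1$ does not depend on $T$.

**Corollary 1.** *Under these conditions, the expected $T$-period cost of CUP is at most*
$$\rho_m\,\mathrm{OPT}_T+K_1\sqrt T+(m-1)\,C(S^*).$$

### 4.2. Nonstationary Demand and Tightness

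**Assumption 1.** *Either $h=0$, or the functions $L_t$ have minimizers $\bar y_1\le\bar y_2\le\cdots\le\bar y_T$.*

The assumption holds for i.i.d. demands and for stochastically nondecreasing demands. It holds for all independent demands when the only costs are shortage and waste, in which case the newsvendor levels can be regarded as infinite.

**Theorem 2.** *(a) Under Assumption 1, $\ \mathrm{BS}_T-\Lambda_T\le\rho_m(\mathrm{OPT}_T-\Lambda_T)$.*

*(b) For every $m\ge2$, the supremum of $\mathrm{BS}_T/\mathrm{OPT}_T$ over instances that satisfy Assumption 1 and have $\mathrm{OPT}_T>0$ equals $\rho_m$.*

The levels in part (a) are obtained by minimizing the convex function $\sum_{t\le n}L_t(S_t)+\theta\,\mathbb E\Phi(S-W)$. No dynamic program has to be solved.

## 5. Performance Analysis

All our upper bounds follow from one inequality, which compares adaptive levels with deterministic ones. We state it for random windows so that it also serves in §6.

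Let $(W_t,e_t)$, $t=1,\ldots,n$, be arbitrarily dependent random pairs with $W_t\in[0,\infty]$ and $e_t\in\{t+1,\ldots,t+m\}$. Define $\Phi$ by (1) with $I_t=\{t,\ldots,e_t-1\}$. Each period lies in at most $m$ windows. When $W_t=\infty$, the $t$-th constraint in $\Phi(S-W)$ is vacuous. Let $\mathcal G_t=\sigma(W_r,e_r:r\ge t)$.

**Proposition 2.** *Let $P_1,\ldots,P_n:\mathbb R\to[0,\infty)$ be convex with infimum zero. Suppose that*
$$J(S)=\sum_tP_t(S_t)+\mathbb E\Phi(S-W)$$
*attains its minimum $J^*$ over $\mathbb R^n$. If each real random variable $y_t$ is independent of $\mathcal G_t$, then for $0<\beta\le1$,*
$$\mathbb E\Big[\sum_tP_t(y_t)+\beta\,\Phi(y-W)\Big]\ge\Gamma(\beta)\,J^*.$$

### 5.1. A Bridging Problem: Interval Packing in Reversed Time

Fix a realization of the windows, and fix rewards $R_t\ge0$. For capacities $u\in\mathbb R^n_+$ and $\kappa\ge0$, define
$$F(u,\kappa)=\max\Big\{\sum_tR_ta_t:\ 0\le a\le u,\ \ \sum_{t:\,s\in I_t}a_t\le\kappa\ \text{ for all } s\Big\}.$$
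This function is nondecreasing, piecewise linear and jointly concave.

We reveal the windows in the order $n,n-1,\ldots,1$, and define
$$f_t(v,\kappa)=F\big((0,\ldots,0,v,u_{t+1},\ldots,u_n),\kappa\big),\qquad F_t(\kappa)=f_t(u_t,\kappa).$$
Set $F_t\equiv0$ for $t>n$, so that $f_t(0,\kappa)=F_{t+1}(\kappa)$ for all $t\le n$. Let $\mu_t(v,\kappa)\in[0,R_t]$ be the right derivative of $f_t$ in $v$. It is nonincreasing and right-continuous in $v$, and it vanishes when $v\ge\kappa$.

**Lemma 1.** *For all $v,\kappa,\delta\ge0$:*

*(i) $\mu_t(v,\kappa+\delta)\ge\mu_t(v,\kappa)$;*

*(ii) $\mu_t(v+\delta,\kappa+\delta)\le\mu_t(v,\kappa)$;*

*(iii) $f_t(v+\delta,\kappa+\delta)-f_t(v,\kappa)\ge\delta R_t+F_{e_t}(\kappa+\delta)-F_{e_t}(\kappa)$;*

*(iv) lowering $u_t$ to $v\le u_t$ reduces $F(u,\kappa)$ by at most $f_t(u_t,\kappa)-f_t(v,\kappa)$, whatever the values of $u_1,\ldots,u_{t-1}$.*

Fix $\beta$ and put $K=-m\ln(1-\beta/m)$, so that $\Gamma(\beta)=1-e^{-K}$. The bridging problem replaces the period capacity $\beta$ by $K$, and a window capacity $x_t$ by $u_t=-\ln(1-x_t)$. Its marginal price for window $t$ is
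$$\zeta_t(v)=\int_0^Ke^{\kappa-K}\mu_t(v,\kappa)\,d\kappa .$$
This price is nonincreasing and right-continuous, and it is zero for $v\ge K$. It depends only on the windows and rewards with index at least $t$ and on $u_{t+1},\ldots,u_n$.

Our backward algorithm raises $u_t$ until the price falls to a threshold $z_t$. The next lemma is its pathwise guarantee.

**Lemma 2.** *Suppose that for every $t$ the numbers $u_t\in[0,K]$ and $z_t$ satisfy*
$$\zeta_t(u_t)\le z_t\qquad\text{and}\qquad \zeta_t(v)\ge z_t\ \text{ for all } 0\le v<u_t. \tag{3}$$
*Then, with $x_t=1-e^{-u_t}$,*
$$F(x,\beta)\ge\sum_tx_tz_t+\Phi\big(\Gamma(\beta)R-z\big).$$

To prove Proposition 2 we choose deterministic thresholds. In expectation, the right side is then at least $\Gamma(\beta)J^*$. The left side is at most the cost of any adaptive levels, because $x_t$ is independent of $y_t$.

## 6. Extensions

Without Assumption 1, stock left over from a period of high demand can generate extra holding cost later. We can treat this cost as a further family of covering problems.

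**Theorem 3.** *Let $h>0$ and $\beta=(mh+\theta)/((2m-1)h+\theta)$. For arbitrary independent demands, $\mathrm{BS}_T\le\mathrm{OPT}_T/\Gamma(\beta)$. Moreover,*
$$\frac1{\Gamma(\beta)}<\min\Big\{2.55,\ \ 2+\frac{(m-2)h}{mh+\theta}\Big\}.$$

The analysis also allows random lifetimes under which orders expire in sequence, as in Nahmias (1977). Let $\tilde m_1,\tilde m_2,\ldots\in\{1,\ldots,m\}$ be independent of one another and of the demands. At the end of period $s$, the value $\tilde m_s$ is revealed, and every unit that has been in stock for at least $\tilde m_s$ periods expires.

**Proposition 3.** *For $h>0$, Theorem 2(a) remains true with these random lifetimes.*

## 7. Concluding Remarks

Under Assumption 1, ordering by base-stock levels raises cost by at most the factor $\rho_m$, and this factor is exact. In particular, the base-stock benchmark of Zhang et al. (2018) is within 58.2% of optimal on every instance.

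We leave three questions open. First, our extremal instances use time-varying distributions, so the exact constant for i.i.d. demand may be smaller than $\rho_m$. Second, we do not know whether $\rho_m$ remains valid without Assumption 1. Third, with a positive lead time the shortage cost depends on the outdating that occurs while an order is in transit, and Proposition 2 no longer applies directly.

## References

Ahuja, R. K., T. L. Magnanti, J. B. Orlin. 1993. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall.

Bu, J., X. Gong, X. Chao. 2023. Asymptotic optimality of base-stock policies for perishable inventory systems. *Management Science* **69**(2) 846–864.

Chao, X., X. Gong, C. Shi, H. Zhang. 2015. Approximation algorithms for perishable inventory systems. *Operations Research* **63**(3) 585–601.

Chazan, D., S. Gal. 1977. A Markovian model for a perishable product inventory. *Management Science* **23**(5) 512–521.

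Cooper, W. L. 2001. Pathwise properties and performance bounds for a perishable inventory system. *Operations Research* **49**(3) 455–466.

Feldman, M., J. Naor, R. Schwartz. 2011. A unified continuous greedy algorithm for submodular maximization. *Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science*, 570–579.

Feng, Y., R. Niazadeh. 2022. Batching and optimal multi-stage bipartite allocations. arXiv:2211.16581.

Fries, B. 1975. Optimal ordering policy for a perishable commodity with fixed lifetime. *Operations Research* **23**(1) 46–61.

Gale, D., T. Politof. 1981. Substitutes and complements in network flow problems. *Discrete Applied Mathematics* **3**(3) 175–186.

Hu, M. 2026. A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

Mehta, A., A. Saberi, U. Vazirani, V. Vazirani. 2007. AdWords and generalized online matching. *Journal of the ACM* **54**(5), Article 22.

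Nahmias, S. 1975. Optimal ordering policies for perishable inventory–II. *Operations Research* **23**(4) 735–749.

Nahmias, S. 1976. Myopic approximations for the perishable inventory problem. *Management Science* **22**(9) 1002–1008.

Nahmias, S. 1977. On ordering perishable inventory when both demand and lifetime are random. *Management Science* **24**(1) 82–90.

Nandakumar, P., T. E. Morton. 1993. Near myopic heuristics for the fixed-life perishability problem. *Management Science* **39**(12) 1490–1498.

Udwani, R. 2021. Submodular order functions and assortment optimization. arXiv:2107.02743.

Zhang, C., T. Ayer, C. C. White III. 2016. 2-approximation algorithms for perishable inventory control when FIFO is an optimal issuing policy. arXiv:1605.01442.

Zhang, H., X. Chao, C. Shi. 2018. Perishable inventory systems: Convexity results for base-stock policies and learning algorithms under censored demand. *Operations Research* **66**(5) 1276–1286.

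---

# Electronic Companion

## Proof of Proposition 1

(a) Each of the $y_t$ units on hand in period $t$ is sold or expires during $I_t$. Hence $o(I_t)\ge y_t-W_t$, and $o$ is a cover of $y-W$.

(b) Let $c$ be a cover of $S-W$. We show by induction on $s$ that $\sum_{r\le s}o_r\le\sum_{r\le s}c_r$. The step is immediate if $o_s=0$.

If $o_s>0$, then part of the order placed in period $t=s-m+1$ survives until the end of period $s$. By FIFO, all demand in $I_t$ is met from the $y_t$ units on hand in period $t$. The rest of these units, and no others, expire during $I_t$. Therefore
$$o(I_t)=y_t-W_t\le S_t-W_t\le c(I_t).$$
Adding the induction hypothesis for period $t-1$ completes the step. **Q.E.D.**

## Proof of Lemma 1

Consider a network on the nodes $1,\ldots,N$, where $N=n+m+1$. For each $s<N$ there is an arc $s\to s+1$ with infinite capacity and no reward. For each window $r$ there is an arc $r\to e_r$, called *arc $r$*, with capacity $u_r$ and unit reward $R_r$. Flows of value $\kappa$ from $t$ to $N$ correspond to packings of the windows $r\ge t$ with period capacity $\kappa$; the arcs $s\to s+1$ carry the slack. Such a flow is zero on every arc whose tail is smaller than $t$.

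Let $A$ and $B$ be two flows, and let $A_t$ and $B_t$ be their values on arc $t$. By the flow decomposition theorem (Ahuja et al. 1993, §3.5), $A-B$ is a sum of weighted simple cycles and weighted simple paths from its supply nodes to its demand nodes. Each component traverses an arc forward only where $A>B$, and backward only where $A<B$.

To *transfer* a component, or a fraction of it, means to subtract it from $A$ and add it to $B$. Transfers preserve the combined reward. On each arc, both new flows lie between the two original flows.

**(i)** It suffices to show, for $\varepsilon>0$, that
$$f_t(v+\varepsilon,\kappa+\delta)+f_t(v,\kappa)\ge f_t(v,\kappa+\delta)+f_t(v+\varepsilon,\kappa).$$
Let $A$ and $B$ be optimal for the two terms on the right, in that order. If $B_t\le v$, they are already feasible for the two terms on the left.

Otherwise $B_t>v\ge A_t$, so components can traverse arc $t$ only backward, into node $t$. The paths start at $t$ and are simple, so only cycles do this. Transferring all cycles exchanges the two flows on arc $t$ and preserves both flow values. The resulting flows are feasible for the terms on the left.

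**(ii)** It suffices to show that
$$f_t(v+\delta,\kappa+\delta)+f_t(v+\varepsilon,\kappa)\ge f_t(v+\delta+\varepsilon,\kappa+\delta)+f_t(v,\kappa).$$
Let $A$ and $B$ be optimal for the terms on the right, and put $\eta=A_t-v-\delta\le\varepsilon$. If $\eta\le0$, they are feasible for the terms on the left.

Otherwise $A_t-B_t\ge\delta+\eta$. The paths have total weight $\delta$, so the cycles through arc $t$ have total weight at least $\eta$. Transfer such cycles with total weight $\eta$. The flows on arc $t$ become $v+\delta$ and at most $v+\varepsilon$, as required.

**(iii)** Let $A$ be an optimal flow from $e_t$ for $F_{e_t}(\kappa+\delta)$, and let $B$ be an optimal flow from $t$ for $f_t(v,\kappa)$. The decomposition contains paths from $e_t$ to $N$ of total weight $\delta$. At a node smaller than $e_t$, a path can only move backward, because $A$ vanishes on the arcs leaving that node. The paths that reach $N$ therefore never visit such a node.

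Transfer these paths. Then $A$ becomes feasible for $F_{e_t}(\kappa)$. After we also add $\delta$ units on arc $t$, which earn $\delta R_t$, the flow $B$ becomes feasible for $f_t(v+\delta,\kappa+\delta)$. This proves (iii).

**(iv)** Let $A$ be an optimal flow from node $1$ for $F(u,\kappa)$, and let $B$ be an optimal flow from $t$ for $f_t(v,\kappa)$. If $A_t\le v$, lowering $u_t$ costs nothing.

Otherwise $A_t>B_t$. Any paths in the decomposition end at node $t$ and are simple, so they do not use arc $t$. A cycle enters its smallest node backward, along an arc on which $B>0$. Hence no cycle visits a node smaller than $t$.

Transfer all cycles. Then $A$ carries $B_t\le v$ on arc $t$, and $B$ becomes feasible for $f_t(u_t,\kappa)$. Writing $u'$ for the lowered capacity vector, we obtain
$$F(u',\kappa)+f_t(u_t,\kappa)\ge F(u,\kappa)+f_t(v,\kappa).$$
**Q.E.D.**

## Proof of Lemma 2

Write $\Gamma=\Gamma(\beta)=\int_0^Ke^{\kappa-K}d\kappa$. Define
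$$g_t=\int_0^Ke^{\kappa-K}F_t'(\kappa)\,d\kappa,\qquad c_t=g_t-g_{t+1},$$
and
$$\Delta_t(\kappa)=F_t(\kappa)-F_{t+1}(\kappa)=\int_0^{u_t}\mu_t(v,\kappa)\,dv .$$
Note that $g_t=c_t=0$ for $t>n$.

**Step 1: $c$ is a cover of $\Gamma R-z$.** By Lemma 1(i), $\Delta_t$ is nondecreasing, so $c_t\ge0$. Concavity in $v$ gives
$$f_t(u_t+\delta,\kappa+\delta)\le F_t(\kappa+\delta)+\delta\,\mu_t(u_t,\kappa+\delta).$$
Insert this in Lemma 1(iii), divide by $\delta$, and let $\delta\downarrow0$. The function $\mu_t(u_t,\cdot)$ is monotone and hence continuous almost everywhere. Thus, for almost every $\kappa$,
$$F_t'(\kappa)-F_{e_t}'(\kappa)\ge R_t-\mu_t(u_t,\kappa).$$
Integrating against $e^{\kappa-K}$ and using (3), we get
$$c(I_t)=g_t-g_{e_t}\ge\Gamma R_t-\zeta_t(u_t)\ge\Gamma R_t-z_t .$$
Consequently,
$$\Phi(\Gamma R-z)\le\sum_tc_t. \tag{EC.1}$$

**Step 2: a bound for each window.** We claim that
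$$x_tz_t+c_t\le\int_0^{u_t}e^{-v}\mu_t(v,K)\,dv. \tag{EC.2}$$
Both sides vanish if $u_t=0$, so assume $u_t>0$. Since $\Delta_t(0)=0$, integration by parts gives
$$c_t=\Delta_t(K)-\int_0^Ke^{\kappa-K}\Delta_t(\kappa)\,d\kappa=\int_0^{u_t}\big[\mu_t(v,K)-\zeta_t(v)\big]\,dv. \tag{EC.3}$$
Let $\varphi(v,\alpha)=\mu_t(v,v+\alpha)$, which is nonincreasing in $v$ by Lemma 1(ii). Because $\mu_t(v,\kappa)=0$ for $\kappa\le v$,
$$\zeta_t(v)=e^v\int_0^{K-v}e^{\alpha-K}\varphi(v,\alpha)\,d\alpha .$$
Take $0\le w<u_t$. We change the order of integration and bound $\varphi$ below by its value at the upper limit of the inner integral:
$$\begin{aligned}
\int_0^w\zeta_t(v)\,dv&=\int_0^Ke^{\alpha-K}\int_0^{w\wedge(K-\alpha)}e^v\varphi(v,\alpha)\,dv\,d\alpha\\
&\ge(e^w-1)\int_0^{K-w}e^{\alpha-K}\varphi(w,\alpha)\,d\alpha+\int_{K-w}^K(1-e^{\alpha-K})\,\varphi(K-\alpha,\alpha)\,d\alpha\\
&=(1-e^{-w})\,\zeta_t(w)+\int_0^w(1-e^{-v})\,\mu_t(v,K)\,dv .
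\end{aligned}$$
By (3), $\zeta_t(w)\ge z_t$. Letting $w\uparrow u_t$ and substituting in (EC.3) proves (EC.2).

**Step 3: return to the original capacities.** Fix $w\ge0$. Lower each $u_t$ to $u_t\wedge w$, in the order $t=1,\ldots,n$. When $u_t$ is lowered, $u_{t+1},\ldots,u_n$ still have their original values. By Lemma 1(iv), this step reduces $F(\cdot,K)$ by at most $\int_{u_t\wedge w}^{u_t}\mu_t(v,K)\,dv$. Since $F(u,K)=\sum_t\Delta_t(K)$, it follows that
$$\sum_t\int_0^{u_t\wedge w}\mu_t(v,K)\,dv\le F(u\wedge w,K)=F(u\wedge w,\,K\wedge mw).$$
The equality holds because each period lies in at most $m$ windows.

Integrate this inequality against $e^{-w}dw$ on $[0,\infty)$. We have
$$\int_0^\infty e^{-w}(u_t\wedge w)\,dw=x_t,\qquad \int_0^\infty e^{-w}(K\wedge mw)\,dw=m(1-e^{-K/m})=\beta .$$
Fubini's theorem on the left and Jensen's inequality on the right therefore give
$$\sum_t\int_0^{u_t}e^{-v}\mu_t(v,K)\,dv\le F(x,\beta). \tag{EC.4}$$
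Combining (EC.1), (EC.2) and (EC.4) proves the lemma. **Q.E.D.**

## Proof of Proposition 2

**Step 1: linearization.** Let $\hat S$ minimize $J$. All terms of $J$ are finite and convex. Hence there is a subgradient $\lambda$ of $S\mapsto\mathbb E\Phi(S-W)$ at $\hat S$ such that $-\lambda_t\in\partial P_t(\hat S_t)$ for every $t$. Monotonicity of $\Phi$ gives $\lambda\ge0$.

If $\lambda_t>0$, put $M_t=\hat S_t+P_t(\hat S_t)/\lambda_t$. If $\lambda_t=0$, then $\hat S_t$ minimizes $P_t$, so $P_t(\hat S_t)=0$, and we put $M_t=\hat S_t$. In both cases,
$$P_t(\hat S_t)=\lambda_t(M_t-\hat S_t),\qquad P_t(y)\ge\lambda_t(M_t-y)^+\ \text{ for all } y. \tag{EC.5}$$
Define the bounded rewards $R_t=(M_t-W_t)^+$. For deterministic $z\ge0$ we have $\Phi(R-z)=\Phi(M-z-W)$. The subgradient inequality then gives
$$\sum_t\lambda_tz_t+\mathbb E\Phi(R-z)\ge\sum_t\lambda_t(M_t-\hat S_t)+\mathbb E\Phi(\hat S-W)=J^*. \tag{EC.6}$$

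**Step 2: backward construction.** For $t=n,\ldots,1$, we construct a constant $z_t\ge0$ and a $\mathcal G_t$-measurable $u_t\in[0,K]$ that satisfy (3). With $x_t=1-e^{-u_t}$, they will also satisfy
$$\mathbb Ex_t\le\lambda_t,\qquad z_t\,\mathbb Ex_t=z_t\lambda_t. \tag{EC.7}$$
Once $u_{t+1},\ldots,u_n$ have been chosen, the function $\zeta_t$ is $\mathcal G_t$-measurable and bounded by $M_t^+$. Let $V$ be an independent exponential variable with mean one, and let $Z=\zeta_t(V)$. Take $z_t$ to be the smallest $z\ge0$ with $\mathbb P(Z>z)\le\lambda_t$. With the convention $\sup\emptyset=0$, define
$$\underline u=\sup\{v\in[0,K]:\zeta_t(v)>z_t\},\qquad \overline u=\sup\{v\in[0,K]:\zeta_t(v)\ge z_t\}.$$
Every $u_t\in[\underline u,\overline u]$ satisfies (3), because $\zeta_t$ is nonincreasing and right-continuous with $\zeta_t(K)=0$. Also,
$$\mathbb E[1-e^{-\underline u}]=\mathbb P(Z>z_t)\le\lambda_t .$$
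If $z_t=0$, take $u_t=\underline u$. If $z_t>0$, its minimality gives
$$\mathbb E[1-e^{-\overline u}]=\mathbb P(Z\ge z_t)\ge\lambda_t .$$
By continuity, some convex combination $u_t$ of $\underline u$ and $\overline u$ with deterministic weights then has $\mathbb Ex_t=\lambda_t$. In both cases (EC.7) holds.

**Step 3: comparison.** Write $\Gamma=\Gamma(\beta)$. Lemma 2, (EC.7), the homogeneity of $\Phi$, and (EC.6) yield
$$\mathbb EF(x,\beta)\ge\Gamma\Big[\sum_t\lambda_t\frac{z_t}{\Gamma}+\mathbb E\Phi\Big(R-\frac z\Gamma\Big)\Big]\ge\Gamma J^*. \tag{EC.8}$$
On each sample path, let $a$ be optimal for $F(x,\beta)$, and let $c$ be an optimal cover of $y-W$. Then $R_t\le(M_t-y_t)^++c(I_t)$. Multiplying by $a_t$ and summing gives
$$F(x,\beta)\le\sum_tx_t(M_t-y_t)^++\beta\,\Phi(y-W). \tag{EC.9}$$
Since $x_t$ is $\mathcal G_t$-measurable, it is independent of $y_t$. By (EC.7) and (EC.5),
$$\mathbb E\big[x_t(M_t-y_t)^+\big]\le\lambda_t\,\mathbb E(M_t-y_t)^+\le\mathbb EP_t(y_t).$$
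Taking expectations in (EC.9) and using (EC.8) completes the proof. **Q.E.D.**

## Proof of Theorem 1

We begin with a lower bound that holds for all independent demands. Use the windows of §3, and let $P_t=(L_t-\ell_t)/\theta$ for $t\le n$. The function $J$ is coercive, since $P_t(y)\to\infty$ as $y\to-\infty$ and $\Phi(S-W)\ge(S_t-W_t)^+$. It therefore has a minimizer $\hat S$. Replacing $\hat S$ by $\hat S^+$ does not increase $J$, so we may assume $\hat S\ge0$. Proposition 1(a) and Proposition 2 with $\beta=1$ give
$$\rho_m(\mathrm{OPT}_T-\Lambda_T)\ge\theta J^*=\sum_{t\le n}\big(L_t(\hat S_t)-\ell_t\big)+\theta\,\mathbb E\Phi(\hat S-W). \tag{EC.10}$$

Now let demand be i.i.d., and let $\sigma$ be the mean of $\hat S_1,\ldots,\hat S_n$. Extend $\hat S$ periodically. The average of its $n$ shifts is the constant sequence $\sigma$.

Consider a horizon with $kn$ windows. Each shift splits into at most $k+1$ runs, and each run is a consecutive part of $(\hat S_1,\ldots,\hat S_n)$. The sum of covers for the runs is a cover for the whole horizon. By stationarity, the expected covering value of each shift is thus at most $(k+1)\mathbb E\Phi(\hat S-W)$. By convexity, the same bound holds for the constant level $\sigma$. Letting $k\to\infty$ gives
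$$n\,b(\sigma)\le\mathbb E\Phi(\hat S-W).$$
Convexity also gives $nL(\sigma)\le\sum_{t\le n}L(\hat S_t)$. Hence (EC.10) implies
$$\rho_m(\mathrm{OPT}_T-T\ell)\ge n\big(C(\sigma)-\ell\big)\ge(T-m+1)\big(C(S^*)-\ell\big). \tag{EC.11}$$
Divide by $T$ and let $T\to\infty$. Since $\mathrm{OPT}\ge\liminf_T\mathrm{OPT}_T/T$, the first claim follows. The second follows from $\ell\ge0$ and $\rho_m\ge1$. **Q.E.D.**

## Proof of Corollary 1

By (2) and the cited regret bound, CUP costs at most $TC(S^*)+K_1\sqrt T$. By (EC.11), $TC(S^*)\le\rho_m\mathrm{OPT}_T+(m-1)C(S^*)$. **Q.E.D.**

## Proof of Theorem 2

**(a)** Take $\hat S$ from (EC.10), and suppose first that $h>0$. Use the levels $S_t=\hat S_t\wedge\bar y_t$ for $t\le n$ and $S_t=\bar y_t$ for $t>n$. Since $\bar y_t$ is nondecreasing, induction gives $S_t\le y_t\le\bar y_t$. Thus $L_t(y_t)\le L_t(S_t)$.

For $t\le n$ we have $L_t(S_t)\le L_t(\hat S_t)$, and for $t>n$ we have $L_t(S_t)=\ell_t$. By Proposition 1(b), total outdating is at most $\Phi(\hat S-W)$. The policy therefore costs at most $\Lambda_T+\theta J^*$, and (EC.10) proves the claim.

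If $h=0$, each $L_t$ is nonincreasing. The same argument applies with $S_t=\hat S_t$ for $t\le n$ and $S_t\to\infty$ for $t>n$.

**(b)** Fix $0<\varepsilon<1$. Set $T=2m-1$, $h=0$, $\theta=1$, $p=1/\varepsilon$ and $q=1-1/m$. Let $X_1,\ldots,X_{m-1}$ be independent Bernoulli variables with mean $1/m$. Let $\tau$ be the first $t\in\{1,\ldots,m\}$ for which $X_t+\cdots+X_{m-1}=0$, where an empty sum is zero. Its distribution $\lambda_t=\mathbb P(\tau=t)$ is
$$\lambda_1=q^{m-1},\qquad \lambda_t=q^{m-t}/m\quad(2\le t\le m).$$

The *regular* demand is $X_t$ in periods $t<m$ and $m$ in periods $t\ge m$. In each period $t\le m$, independently of everything else, a *surge* occurs with probability $\varepsilon\lambda_t$ and replaces the regular demand by $mt+1$. The demands are independent, and with probability at least $1-\varepsilon$ there is no surge.

All $n=m$ windows contain period $m$, so $\Phi(w)=\max_tw_t^+$. Moreover,
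$$W_t\ge mt+X_t+\cdots+X_{m-1},$$
with equality when there is no surge.

*Every base-stock policy costs at least $1-\varepsilon$.* Suppose that $S_t\ge m(t+1)$ for some $t\le m$. By Proposition 1(a), at least one unit expires whenever there is no surge, and the claim holds.

Otherwise $y_t\le\max\{S_t,mt\}$ for all $t\le m$. Put $z_t=1\wedge(mt+1-S_t)^+$. A surge in period $t$ causes a shortage of at least $z_t$, so the expected lost-sales cost is at least $\sum_t\lambda_tz_t$. When there is no surge, total outdating is at least $(S_\tau-m\tau)^+\ge1-z_\tau$. Since $\tau$ is independent of the surges, the expected cost is at least
$$\sum_t\lambda_tz_t+(1-\varepsilon)\sum_t\lambda_t(1-z_t)\ge1-\varepsilon .$$

*Some policy costs at most $1-q^m+\varepsilon$.* Issue by FIFO, and order so that
$$y_t=mt+\mathbb 1\{D_1=\cdots=D_{t-1}=0\}\qquad(t\le m).$$
These levels increase with $t$, so they can be attained. In later periods, order up to $m$.

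For $t\le m$, the difference $y_t-W_t$ is at most one, and it is positive only if every $X_s$ is zero. By Proposition 1(b), expected outdating is at most $q^{m-1}$. A shortage in period $t$ is at most one unit, and it requires both a surge in period $t$ and an earlier positive demand. The expected cost is therefore at most
$$q^{m-1}+\sum_{t=1}^m\lambda_t\big(1-q^{t-1}+\varepsilon\big)=1-q^m+\varepsilon,$$
where we used $\sum_t\lambda_tq^{t-1}=q^{m-1}+q^m$.

Part (a) shows that $\mathrm{OPT}_T>0$ in this instance. The ratio is at least $(1-\varepsilon)/(1-q^m+\varepsilon)$, which tends to $\rho_m$ as $\varepsilon\downarrow0$. Part (a) also gives the matching upper bound. **Q.E.D.**

## Proof of Theorem 3

Write $D_{[t,s]}=D_t+\cdots+D_s$. With $\Phi$ and $W$ as in §3, define for $S\in\mathbb R^T$
$$H(S)=\sum_{s=1}^T\ \max_{1\le t\le s,\ t>s-m}\big(S_t-D_{[t,s]}\big)^+,\qquad \Psi(S)=hH(S)+\theta\,\Phi(S-W),$$
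$$Q(S)=\sum_{t\le T}p\,\mathbb E(D_t-S_t)^++\mathbb E\Psi(S).$$
Since $h,p>0$, the function $Q$ is coercive. It attains its minimum $Q^*$, and taking positive parts shows that it does so at a nonnegative vector.

**Step 1: $\mathrm{BS}_T\le Q^*$.** Run a base-stock policy with levels $S$. Suppose that $y_s>D_s$, and let $t\le s$ be the last period with a positive order. Then $t>s-m$ and $y_t=S_t$, and all demand in periods $t,\ldots,s$ is met. Hence $y_s-D_s\le S_t-D_{[t,s]}$.

The total holding cost is thus at most $hH(S)$. Together with $y_t\ge S_t$ and Proposition 1(b), this shows that the policy costs at most $Q(S)$.

**Step 2: a pathwise bound for any policy.** Let $U$ be the total holding and outdating cost of the policy. Since $y_{r+1}\ge y_r-D_r-o_r$, we have
$$y_t-D_{[t,s]}\le(y_s-D_s)^++\sum_{r=t}^{s-1}o_r .$$
Summing over $s$ gives $H(y)\le\sum_s(y_s-D_s)^++(m-1)\sum_ro_r$. Each expired unit pays holding cost in $m$ periods, so $U\ge(mh+\theta)\sum_ro_r$. With Proposition 1(a), we obtain
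$$\Psi(y)\le U+(m-1)h\sum_ro_r\le U/\beta. \tag{EC.12}$$

**Step 3: applying Proposition 2.** Put $\nu=\theta+Th$. Independently of everything else, draw one of the following systems of $T$ windows.

- With probability $\theta/\nu$, use the windows and window demands of §3 for $t\le T-m+1$.
- For each $s\le T$, with probability $h/\nu$, use the windows $\{t,\ldots,s\}$ with demands $D_{[t,s]}$ for $s-m<t\le s$, $t\ge1$.

Every other index $t$ receives the window $\{t\}$ and infinite demand. In the system indexed by $s$, all nonvacuous constraints share period $s$, so the covering value is the $s$-th term of $H$. Averaged over the draw, the covering value is $\Psi/\nu$.

Apply Proposition 2 with $P_t(y)=p\,\mathbb E(D_t-y)^+/\nu$, so that $J=Q/\nu$. By (EC.12), every policy has expected cost at least
$$\mathbb E\Big[\sum_tp(D_t-y_t)^++\beta\,\Psi(y)\Big]\ge\Gamma(\beta)\,Q^*\ge\Gamma(\beta)\,\mathrm{BS}_T .$$

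**Step 4: the constants.** Since $\beta>1/2$, we have $1/\Gamma(\beta)<1/(1-e^{-1/2})<2.55$. Bernoulli's inequality gives
$$(1-\beta/m)^m\le\frac{1-\beta/m}{1+\beta(m-1)/m}.$$
Therefore
$$\frac1{\Gamma(\beta)}\le\frac1\beta+1-\frac1m=2+\frac{(m-1)h}{mh+\theta}-\frac1m<2+\frac{(m-2)h}{mh+\theta}.$$
**Q.E.D.**

## Proof of Proposition 3

Take $n=T$. The order of period $t$ expires at the end of period
$$e_t-1=\min\{s\ge t:\tilde m_s\le s-t+1\},$$
which is nondecreasing in $t$. Put $W_t=D(I_t)$ if $e_t\le T+1$, and $W_t=\infty$ otherwise. Then $\mathcal G_t$ is determined by $(D_s,\tilde m_s)_{s\ge t}$, so $y_t$ is independent of $\mathcal G_t$.

Proposition 1(a) still holds, because older units expire no later than the order of period $t$. In the proof of Proposition 1(b), take $t$ to be the latest order that contributes to $o_s$. No unit ordered after $t$ is sold or expires during $I_t$, so again $o(I_t)=y_t-W_t$.

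Finally, $J$ is coercive because $h>0$. The derivation of (EC.10) and the proof of Theorem 2(a) now apply unchanged. **Q.E.D.**
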